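\documentclass[preprint,aps,prl]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\medskip}
\begin{document}

\title{On the threshold energy of $p$-spin glasses with general spins,\\
for algorithms that make $o(N^2)$ measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study algorithms that learn the Gaussian couplings of a $p$-spin glass
through $o(N^2)$ adaptive linear measurements, with no limit on computation.
They include $o(N)$ gradient steps and $o(N)$ sweeps of simulated annealing.
For every finite mixture of interactions, every set of configurations of
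asymptotically fixed norm and every bounded deterministic potential, a number
of gradient evaluations independent of $N$ does as well as the whole class.
This holds to any given accuracy, for the mean energy per spin and for the
growth rates of its positive exponential moments. For Ising, bounded soft and
spherical spins at fixed self-overlap, with or without a field, we find the
threshold energy of the class. We also find the exact exponential rate of the
best probability of passing it, the probability being over both the couplings
and the algorithm. The rate is a Legendre transform of a Parisi formula whose
order parameter is bounded below but need not be monotone.
\end{abstract}

\maketitle

A mean field glass has two natural low energies: that of its ground state, and
the lowest one that can actually be found. The first is given by the Parisi
formula. The second depends on what is allowed in the search, and one would
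like to characterize it without choosing a particular dynamics.

For the spherical $p$-spin model Crisanti and Sommers \cite{CS} gave a
geometrical answer. The complexity $g(E)$ of the TAP states is largest at a
threshold $E_{\rm c}$, the level also found in the study of relaxation
\cite{CK}. They argued that deeper states fill an exponentially smaller volume
and so take an exponentially long time to find. They left open what happens in
a field. The complexity has since been established rigorously
\cite{ABC,Sub17}, but a count of states does not by itself limit a search.

A different approach began with the algorithms of Subag \cite{Sub21} and
Montanari \cite{Mon}. For Ising spins, message passing reaches the infimum of
the Parisi functional over non-monotone order parameters, provided that the
infimum is attained \cite{AMS,Sel}. Huang and Sellke showed that no algorithm
that is Lipschitz in the couplings does better, for even mixtures on the cube
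or the sphere \cite{HS}, and they later treated products of spheres
\cite{HS2}. This covers a bounded number of iterations. The probability of
doing better is exponentially small, with a bound on the rate that depends on
the Lipschitz constant. Query bounds with no stability assumption are known for
planted matrix and tensor problems \cite{SER,TPCA}. Exact large deviation rates
have been obtained for the ground state itself \cite{LFD,HS3,CGKLM}.

Here we drop both the stability of the algorithm and the structure of the
configuration space. Theorem 1 reduces every algorithm with $o(N^2)$ linear
measurements to a game with a bounded number of moves and a \emph{linear}
Gaussian payoff. Theorem 2 solves the game for Ising, soft and spherical spins,
and gives the threshold together with the exact exponential cost of passing it.
The main idea is to guess in advance a very noisy copy of the final output. The
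guess costs little probability, and on the measured subspace the Hamiltonian is
almost linear between the guess and the output.

Several tools are borrowed. Lemma 1 is Gaussian conditioning as in
Ref.~\cite{Bol}. Lemma 2 is modelled on the informed trader of Kyle
\cite{Kyle}. Smoothing a tensor by a large Gaussian shift appears in the work
of Lata\l a \cite{Lat}, and one counting argument is that of the perceptron
convergence theorem \cite{Nov}. The martingale form of the Parisi functional
comes from Refs.~\cite{AC,AMS,Mou}. It was applied to large deviations of the
ground state in Ref.~\cite{CGKLM}.

Let $\xi(q)=\sum_{p=2}^{p_*}c_p^2q^p$ be a nonzero polynomial. We write
configurations as $x=\sigma/\sqrt N$ and put
\begin{equation}
 H(x)=N^{-1/2}\ip{J}{\phi(x)},\qquad
 \phi(x)=\bigoplus_p c_p\,x^{\otimes p},
\end{equation}
where $J$ is a standard Gaussian vector in $\bigoplus_p(\R^N)^{\otimes p}$.
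Thus $\E H(x)H(x')=\xi(\ip{x}{x'})/N$. The configuration space is any nonempty
Borel set $\Sigma_N\subset\R^N$ on which $|x|\to1$ uniformly. The potential is
any deterministic Borel function $U=U_N$ on $\Sigma_N$, bounded uniformly in
$N$. We \emph{maximize} $\cH=H+U$, which is minus the physical energy per spin.
The model of Ref.~\cite{CS} has $\xi(q)=q^p/2$. Unless stated otherwise, $C$
and $c$ depend only on $\xi$. By the usual net argument,
$L=\max_{|x|\le2}(|H(x)|+|\nabla H(x)|)$ satisfies
\begin{equation}
 \Prob(L>t)\le e^{-ct^2N}\qquad(t\ge C).
\label{eq:lip}
\end{equation}

A \emph{measurement} returns $\ip{a}{J}$. The tensor $a$ may be any Borel
function of the earlier answers and of private randomness. After $k$
measurements the algorithm outputs a point $x\in\Sigma_N$. One coupling, one
energy, or the energy change in a spin flip costs one measurement. A gradient
costs $N$. For $y>0$ define
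\begin{equation}
 \mathcal E_N(k)=\sup\E\,\cH(x),\qquad
 \Lambda_N(y,k)=\sup\frac1N\ln\E\,e^{yN\cH(x)},
\end{equation}
with suprema over all algorithms that make $k$ measurements. Let
$\mathcal E_N^\nabla(n)$ and $\Lambda_N^\nabla(y,n)$ be the same suprema over
algorithms that only evaluate $\nabla H$ at $n$ points.

The \emph{game} has parameters $n\ge1$ and $0<\eta\le1$. Put $q_i=i/n$ and
$\tau_i^2=\xi'(q_i)-\xi'(q_{i-1})$. At move $i=1,\dots,n$ a player, who may use
private randomness, chooses a unit vector $e_i\in\R^N$ orthogonal to
$e_1,\dots,e_{i-1}$. She then receives an independent vector
$G_i\sim\mathcal N(0,\tau_i^2I/N)$. Her position is
$v_i=n^{-1/2}(e_1+\dots+e_i)$. Finally she chooses $x\in\Sigma_N$. The play is
\emph{valid} if $|x-v_n|\le\eta$. The payoff and the value are
\begin{equation}
 \Pi=\sum_{i=1}^n\ip{G_i}{x-v_i}+U(x),\qquad
 \Gamma_N(y,n,\eta)=\sup\frac1N\ln\E\bigl[e^{yN\Pi};\ \text{valid}\bigr],
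\end{equation}
with the supremum over strategies.

\head{Theorem 1.} \emph{Let $\xi$, $\Sigma_N$ and $U$ be as above, and let
$k=k_N=o(N^2)$. For fixed $y,n,\eta$ and $N\to\infty$,}
\begin{align}
 \Lambda_N(y,k)&\le\Gamma_N(y,n,\eta)+C(1+y^2)\,n^{-1/3}+o(1),\label{eq:A}\\
 \Gamma_N(y,n,\eta)&\le\Lambda_N^\nabla(y,n)+C'\eta+o(1),\label{eq:B}\\
 \mathcal E_N(k)&\le\mathcal E_N^\nabla(n)+Cn^{-1/6}+o(1).\label{eq:C}
\end{align}
\emph{Here $C$ depends only on $\xi$, and $C'$ only on $\xi$, $y$ and the bound
on $U$.}
\medskip

We begin with the easy direction, which is that the game can be played on the
spin glass.

\head{Lemma 1.} \emph{Every strategy can be played by an algorithm that
evaluates $n$ gradients, in such a way that on valid plays}
\begin{equation}
 \cH(x)\ge\Pi+B-\eta\,L',\qquad L'=L+|G_1+\dots+G_n|.
\label{eq:play}
\end{equation}
\emph{Here $B$ is centered Gaussian, has variance $O(1/N)$, and is independent
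of the play.}

\emph{Proof.} Let $W_i$ be the span of $e_1,\dots,e_i$. Take for $G_i$ the
projection of $\nabla H(v_i)-\nabla H(v_{i-1})$ on $W_i^\perp$, plus a private
Gaussian vector in $W_i$ with variance $\tau_i^2/N$ in each direction. Consider
the tensors
\[
 \bigl(D\phi(v_i)-D\phi(v_{i-1})\bigr)w\quad(w\perp W_i),\qquad
 R_i=\phi(v_i)-\phi(v_{i-1})-D\phi(v_{i-1})(v_i-v_{i-1}).
\]
The first has norm $\tau_i|w|$. It is a sum of products with one factor $w$, at
least one factor $e_i$, and all remaining factors in $W_i$. The second has a
deterministic norm. It is a sum of products of vectors of $W_i$, at least two
of which are $e_i$. So the two kinds are mutually orthogonal. Both have at
least two factors orthogonal to $W_{i-1}$, whereas the tensors of earlier moves
have at most one factor outside $W_{i-1}$. They are therefore orthogonal to all
earlier tensors as well.

It follows by induction that the $G_i$ have the law required in the game, and
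that $B=N^{-1/2}\sum_i\ip{J}{R_i}$ has the stated properties. Summation by
parts gives $H(v_n)=\sum_i\ip{G_i}{v_n-v_i}+B$. Replacing $v_n$ by $x$ gives
(\ref{eq:play}). \done

The variable $L'$ also obeys (\ref{eq:lip}), and
$\E e^{2yN(\Pi+B)}\le e^{C'N}$. By the Cauchy--Schwarz inequality the event
$L'>t$ contributes at most $e^{(C'-ct^2)N/2}$ to $\E e^{yN(\Pi+B)}$. Since
$\Lambda^\nabla_N\ge-y\sup|U|$, this is negligible for a large constant $t$.
Together with $\E e^{yNB}\ge1$, this proves (\ref{eq:B}).

The next lemma turns growing information about a target into a path with
orthogonal increments that ends at the target.

\head{Lemma 2.} \emph{In a Hilbert space let $|x|=1$. Let $m_1,\dots,m_n$
satisfy $|m_i|^2\ge q_i$ and $\ip{x}{m_i}=\ip{m_j}{m_i}$ for $j\ge i$. Let
$z_1,\dots,z_n$ be orthonormal and orthogonal to $x$ and to all $m_i$. Put
$w_0=0$, $d_i=m_i-w_{i-1}$, $\alpha_i=\min\{1,1/(n|d_i|^2)\}$ and}
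\begin{equation}
 w_i=w_{i-1}+\alpha_id_i+\bigl(1/n-\alpha_i^2|d_i|^2\bigr)^{1/2}z_i.
\label{eq:track}
\end{equation}
\emph{Then the increments are orthogonal and have squared norm $1/n$. Moreover
$\ip{x}{w_i}=\ip{m_i}{w_i}=q_i$ and $w_n=x$. For fixed $n$, if the hypotheses
hold up to $o(1)$ then so do the conclusions.}

\emph{Proof.} The vector $x-m_i$ is orthogonal to $m_1,\dots,m_i$ and to the
$z_j$, hence to $w_1,\dots,w_i$. By induction $d_i\perp w_j$ for $j<i$, and
$\ip{x}{d_i}=|d_i|^2=|m_i|^2-q_{i-1}\ge1/n$. The new increment is thus
orthogonal to the old ones. Its squared norm and its overlap with $x$ both
equal $1/n$. Finally $|x-w_n|^2=1-2+1=0$. The last statement holds because
(\ref{eq:track}) is continuous in the Gram matrix of the data. \done

We now prove (\ref{eq:A}), in four steps.

\emph{Step 1: the algorithm.} By fixing its private randomness and
orthonormalizing, we may assume that the algorithm is deterministic and
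measures orthonormal tensors $a_1,\dots,a_k$. We may also assume $k\ge N$. The
answers $r=(r_1,\dots,r_k)$ form a standard Gaussian vector. The tensor
$a_\ell$ depends on $r_1,\dots,r_{\ell-1}$, and the output is $x=x(r)$. Let
$P_\ell$ project on the span of $a_1,\dots,a_\ell$. Put
\[
 f_\ell(x)=\ip{a_\ell}{\phi(x)},\qquad \theta=y\sqrt N,\qquad
 \mathcal W(r,f)=\exp\bigl(\theta\ip{r}{f}-\theta^2|f|^2/2\bigr).
\]
Integrating over the unmeasured part of $J$ gives
\begin{equation}
 \E e^{yN\cH(x)}=e^{\theta^2\xi(1)/2+o(N)}\,
 \E\bigl[\mathcal W(r,f(x))\,e^{yNU(x)}\bigr].
\label{eq:alg}
\end{equation}
The event $|r|^2>4k+N^{3/2}$ has probability at most $e^{-cN^{3/2}}$. By
(\ref{eq:lip}) and the Cauchy--Schwarz inequality its share of (\ref{eq:alg})
tends to zero. We call $r$ \emph{regular} outside this event.

Define a matrix $\Omega_\ell\succeq0$ as follows. The number
$N\ip{w}{\Omega_\ell w}$ is the sum of the squared norms of the contractions of
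$a_j$ with $w$, over all $j\le\ell$, all degrees and all single slots. Then
$\tr\Omega_k\le p_*k/N$. Starting from $V_0=\{0\}$, obtain $V_\ell$ from
$V_{\ell-1}$ by repeatedly adjoining a unit vector $w$, orthogonal to the
current space, with $\ip{w}{\Omega_\ell w}>\sqrt k/N$, until none is left. Put
$V_{k+1}=V_k+\R x$. The space $V_\ell$ depends only on $r_1,\dots,r_{\ell-1}$,
and its dimension is at most $p_*\sqrt k+1=o(N)$.

Let $x_\ell$ be the projection of $x$ on $V_\ell$. The difference
$D\phi(x)-D\phi(x_\ell)$ is a sum of boundedly many products, each with a
factor $x-x_\ell\perp V_\ell$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, it
follows that
\begin{equation}
 \|P_\ell(D\phi(x)-D\phi(x_\ell))\|_2^2\le C\sqrt k=o(N)\qquad(\ell\le k).
\label{eq:heavy}
\end{equation}

\emph{Step 2: the strategy.} Put $K=n^{1/6}$ and $\delta=2\xi''(1)/n$. The
player first draws a \emph{hint}. It consists of independent vectors
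$Y,Y'\sim\mathcal N(0,K^2I/N)$ and $z_1,\dots,z_n\sim\mathcal N(0,I/N)$, and of
a uniformly random sequence of integers $1\le T_1\le\dots\le T_n\le k+1$. She
then runs the algorithm on answers that she makes up. Write
\[
 i(\ell)=\#\{i:T_i\le\ell\},\qquad b_\ell=\nabla f_\ell(Y),\qquad
 C_\ell=\sum_{j\le\ell}b_jb_j^T=D\phi(Y)^TP_\ell\,D\phi(Y).
\]

She keeps a standard Gaussian vector $g$ and a matrix $A$ with $N$ rows, both
of which grow during the play. Initially $g$ consists of $N$ private
coordinates and $A=\sqrt{2\delta}\,I$. When she receives $G_i$, she appends the
block $\sqrt NG_i/\tau_i$ to $g$ and the block $\tau_iI$ to $A$. In round
$\ell=1,\dots,k$ she does four things.

(i) She makes the moves $i$ with $T_i=\ell$. For these she takes $m_i$ to be
the projection of $Y$ on $V_\ell$, and computes $w_i$ from (\ref{eq:track}).
She obtains $e_i$ from $w_i-w_{i-1}$ by Gram--Schmidt, with any fixed rule in
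degenerate cases.

(ii) While there is a unit vector $u$ with $\ip{u}{(AA^T-C_\ell)u}\le0$, she
chooses one by a fixed rule. She appends the column $\sqrt\delta\,u$ to $A$ and
a new private coordinate to $g$. Thus
$AA^T=(\xi'(q_{i(\ell)})+2\delta)I+D$, where $D$ is the sum of the matrices
$\delta uu^T$ used so far.

To count these additions, suppose that a symmetric matrix $\Xi$ satisfies
\begin{equation}
 C_j\preceq(\xi'(q_{i(j)})+\delta)I+\Xi\qquad\text{for all }j\le\ell.
\label{eq:cap}
\end{equation}
Each chosen $u$ then has $\ip{u}{(\Xi-D)u}\ge\delta$, so each addition lowers
$\|\Xi-D\|_2^2$ by at least $\delta^2$. Hence at most $\|\Xi\|_2^2/\delta^2$
additions are made up to round $\ell$. The choice $\Xi=C_\ell$ shows that the
loop always stops.

(iii) She generates a number $s_\ell$. Assume inductively that, given the hint
and $s_1,\dots,s_{\ell-1}$,
\begin{equation}
 g\sim\mathcal N\Bigl(\sum_{j<\ell}s_j\beta_j,\
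 I-\sum_{j<\ell}\beta_j\beta_j^T\Bigr),\qquad A\beta_j=b_j,
\label{eq:filter}
\end{equation}
where the $\beta_j$ are padded with zeros as $g$ grows. The conditional
covariance of $Ag$ is $M=AA^T-C_{\ell-1}$, and $M\succ b_\ell b_\ell^T$ by
(ii). With a new private standard Gaussian $g'$ she sets
\[
 s_\ell=\Bigl\langle M^{-1}b_\ell,\ Ag-\sum_{j<\ell}s_jb_j\Bigr\rangle
 +\bigl(1-\ip{b_\ell}{M^{-1}b_\ell}\bigr)^{1/2}g'.
\]
This variable is conditionally standard Gaussian, and its conditional
covariance with $Ag$ is $b_\ell$. Let $\beta_\ell$ be its conditional
covariance with $g$. Then (\ref{eq:filter}) holds in the next round, because
all her other choices depend on $g$ only through the $s_j$.

(iv) Let $\beta_\ell^i$ be the block of $\beta_\ell$ that belongs to $G_i$. She
forms an affine function $\gamma_\ell$ on $\R^N$ and a number $\rho_\ell$:
\[
 \gamma_\ell(w)=\sum_{i\le i(\ell)}\tau_i\ip{\beta_\ell^i}{w-v_i},\qquad
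 \rho_\ell=f_\ell(Y)+\ip{b_\ell}{Y'-Y}-\gamma_\ell(Y').
\]
She gives the algorithm the answer $r_\ell=s_\ell+\theta\rho_\ell$.

After round $k$ she makes the remaining moves as in (i), using $V_{k+1}$, and
chooses $x=x(r)$.

\emph{Step 3: its value.} Fix the hint. The $s_\ell$ are then independent
standard Gaussians. By (\ref{eq:filter}),
\[
 \E\bigl[e^{yN\Pi}\,\big|\,s\bigr]=\mathcal W(s,\gamma(x))\,
 e^{yNU(x)+\theta^2\chi/2},\qquad \chi=\sum_i\tau_i^2|x-v_i|^2 .
\]
The quantities $b_\ell,\beta_\ell,\gamma_\ell,\rho_\ell$ are deterministic
functions of $r_1,\dots,r_{\ell-1}$. So $s\mapsto r$ is a triangular bijection
that preserves Lebesgue measure. The standard Gaussian density $\varphi$
satisfies
\[
 \varphi(s)\,\mathcal W(s,\gamma)=\varphi(s-\theta\gamma)
 =\varphi(r)\,\mathcal W(r,\gamma+\rho).
\]
Put $\epsilon=f(x)-\gamma(x)-\rho\in\R^k$. We obtain
\begin{equation}
 \E\bigl[e^{yN\Pi};\text{valid}\bigr]=
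 \E\bigl[\mathcal W(r,f(x)-\epsilon)\,e^{yNU(x)+\theta^2\chi/2};
 \text{valid}\bigr],
\label{eq:game}
\end{equation}
where on the right $r$ is standard Gaussian and \emph{independent of the hint}.
Writing $b'_\ell=b_\ell-\nabla\gamma_\ell$, we have
\begin{equation}
 \epsilon_\ell=\ip{a_\ell}{R}+\ip{b'_\ell}{x-Y'},\qquad
 R=\phi(x)-\phi(Y)-D\phi(Y)(x-Y).
\label{eq:eps}
\end{equation}
The vector $b'_\ell$ is the contribution of the private columns of $A$ to
$A\beta_\ell$. Since $\sum_\ell\beta_\ell\beta_\ell^T\preceq I$,
\begin{equation}
 \sum_\ell|b'_\ell|^2\le2\delta N+\tr D.
\label{eq:priv}
\end{equation}

\emph{Step 4: good hints.} Fix a regular $r$, and hence $x$ and all the
$a_\ell$. Call a hint \emph{good} if the play is valid and
\begin{equation}
 \chi\ge\xi(1)-C/n,\qquad |\epsilon|\le4K\sqrt\delta,\qquad
 \ip{r}{\epsilon}\le o(\sqrt N).
\label{eq:good}
\end{equation}
We first draw the hint from an \emph{informed} law. Under it $Y=x+Kz$ and
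$Y'=x+Kz'$, with independent $z,z'\sim\mathcal N(0,I/N)$, and $T_i$ is the
first $\ell$ with $|x_\ell|^2\ge q_i|x|^2$. The $z_i$ are as before. The
estimates below hold in probability, uniformly over regular $r$ and over
algorithms.

Since $\dim V_\ell=o(N)$, we have $m_i=x_{T_i}+o(1)$. Lemma 2 applies up to
$o(1)$. It gives $v_i=w_i+o(1)$ and $|x-v_i|^2=1-q_i+o(1)$. So the play is
valid. The bound on $\chi$ follows from $\int_0^1\xi''(q)(1-q)\,dq=\xi(1)$.

For any operator $\Omega\succeq0$ on $(\R^N)^{\otimes d}$, Wick's formula gives
\begin{equation}
 \E\ip{z^{\otimes d}}{\Omega z^{\otimes d}}\le
 C_d\bigl(N^{-d}\,\tr\Omega+N^{-1}\|\Omega\|\bigr).
\label{eq:wick}
\end{equation}
Indeed, a pairing that joins only opposite sides contributes $N^{-d}$ times a
permutation operator. A pairing with $j\ge1$ pairs inside each side contributes
an operator of trace norm $N^{-j}$.

Every term of $R$, as a polynomial in $z$, has degree at least two. Every term
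of $D\phi(Y)-D\phi(x)$ has degree at least one. We apply (\ref{eq:wick}) term
by term and get
\begin{equation}
 |P_kR|^2=o(1),\qquad \frac1N\|P_k(D\phi(Y)-D\phi(x))\|_2^2=o(1),\qquad
 \frac1N\Bigl\langle\sum_\ell r_\ell a_\ell,R\Bigr\rangle^2=o(1).
\label{eq:small}
\end{equation}
In the first case $\tr\Omega=O(k)$ and $\|\Omega\|=O(1)$. In the second
$\tr\Omega=O(k/N)$ and $\|\Omega\|=O(1)$. In the third $\Omega$ has rank one
and norm $O(|r|^2/N)=o(N)$.

Next we verify (\ref{eq:cap}). Let $\ell\le k$ be the last round with a given
value $i$ of $i(\ell)$. By the choice of the $T_i$,
$\xi'(|x_\ell|^2)\le\xi'(q_i)+\delta$ for large $N$. Also
\[
 D\phi(x_\ell)^TP_\ell\,D\phi(x_\ell)\preceq
 \xi'(|x_\ell|^2)I+\xi''(|x_\ell|^2)\,x_\ell x_\ell^T .
\]
By (\ref{eq:heavy}), (\ref{eq:small}) and $\|D\phi(Y)\|=O(1)$, the left side
differs from $C_\ell$ by $o(\sqrt N)$ in Hilbert--Schmidt norm. Therefore
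$C_\ell\preceq(\xi'(q_i)+\delta)I+\Xi_i$ for some $\Xi_i\succeq0$ with
$\|\Xi_i\|_2^2=o(N)$. As $C_\ell$ increases with $\ell$, the sum of these at
most $n+1$ matrices satisfies (\ref{eq:cap}) in all rounds. So $\tr D=o(N)$,
and (\ref{eq:priv}) is at most $3\delta N$.

For fixed $r$ the vectors $b'_\ell$ do not depend on $z'$. By Markov's
inequality, $\sum_\ell\ip{b'_\ell}{z'}^2\le12\delta$ with conditional
probability at least $3/4$. By the symmetry $z'\to-z'$, on at least half of
this event we also have $\sum_\ell r_\ell\ip{b'_\ell}{z'}\ge0$. Since
$x-Y'=-Kz'$, Eqs.~(\ref{eq:eps}) and (\ref{eq:small}) now give
(\ref{eq:good}). Thus an informed hint is good with probability at least $1/4$.

The informed law of $(Y,Y')$ has a density with respect to the law actually
used, and this density has second moment $\exp(2N|x|^2/K^2)$. By the
Cauchy--Schwarz inequality the actual hint is good with probability at least
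\[
 \tfrac1{16}\,(k+1)^{-n}\exp(-2N|x|^2/K^2)=\exp\bigl(-2Nn^{-1/3}-o(N)\bigr).
\]
For a good hint we have $|\epsilon|\le Cn^{-1/3}$, and $|f(x)|\le C$ always.
Hence
\[
 \ln\frac{\mathcal W(r,f(x)-\epsilon)}{\mathcal W(r,f(x))}
 =-\theta\ip{r}{\epsilon}+\theta^2\ip{f(x)}{\epsilon}
 -\frac{\theta^2}2|\epsilon|^2\ge-Cy^2Nn^{-1/3}-o(N).
\]
Inserting these bounds in (\ref{eq:game}) and comparing with (\ref{eq:alg})
proves (\ref{eq:A}). \done

To pass from exponential moments to averages we remove the tilt. By a
\emph{noise} we mean an adapted continuous process $Z_q$, $0\le q\le1$, started
at zero, whose increments are independent of the past and have law
$\mathcal N(0,(\xi'(q')-\xi'(q))I/N)$. Write $v(q)=v_i$ for
$q_{i-1}\le q<q_i$.

\head{Lemma 3.} \emph{Suppose that a strategy has
$\E[e^{yN\Pi};\text{valid}]=e^{N\Gamma}>0$. Then some filtered probability
space carries a noise $Z$ and an almost surely valid play, with $v(q)$ adapted,
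such that}
\begin{equation}
 \Gamma\le y\,\E\bigl[\ip{Z_1}{x}+U(x)\bigr]
 +\frac{y^2}2\int_0^1\xi''(q)\,\E|m_q-v(q)|^2\,dq,\qquad
 m_q=\E[x|\mathcal F_q].
\label{eq:foll}
\end{equation}

\emph{Proof.} Realize the $G_i$ as increments of a noise $Z'$, and put all
private randomness in $\mathcal F_0$. Let $Q$ be the law weighted by
$e^{yN\Pi}$ and restricted to valid plays. Then
$N\Gamma=yN\E_Q\Pi-\mathrm{KL}(Q|\Prob)$. By F\"ollmer's theorem \cite{Fol}
there is an adapted $b_q$ such that $dZ=dZ'-\xi''b\,dq$ is a noise under $Q$,
and $\mathrm{KL}(Q|\Prob)\ge(N/2)\,\E_Q\int\xi''|b|^2$. Moreover
\[
 \E_Q\Pi=\E_Q\Bigl[\ip{Z_1}{x}+U(x)+\int\xi''\ip{b_q}{m_q-v(q)}\,dq\Bigr].
\]
Maximizing over $b_q$ pointwise gives (\ref{eq:foll}). \done

A player can reproduce the play of Lemma 3 with the increments of $Z$ as her
vectors $G_i$. She draws each move, and then $x$, from its conditional law
given the earlier moves and increments. Her play is always valid, and her mean
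payoff is $\E[\ip{Z_1}{x}+U(x)]\ge\Gamma/y-Cy$. Lemma 1 then gives
$\mathcal E^\nabla_N(n)\ge\Gamma_N/y-Cy-C\eta$. By Jensen's inequality
$y\,\mathcal E_N(k)\le\Lambda_N(y,k)$. With $y=\eta=n^{-1/6}$ in (\ref{eq:A})
we obtain (\ref{eq:C}). This completes the proof of Theorem 1.

We now specialize to spins with values in a set $S$, subject to a Lipschitz
single-site potential $\psi$. A field $h$ corresponds to
$\psi(\sigma)=h\sigma$. We allow three cases: $S=\{-1,1\}$ (Ising spins); $S$
compact with $\min_S\sigma^2<1<\max_S\sigma^2$ (bounded soft spins); and $S=\R$
(spherical spins). Put
\begin{equation}
 \Sigma_N=\Bigl\{\frac{\sigma}{\sqrt N}:\ \sigma\in S^N,\
 \Bigl|\frac{|\sigma|^2}N-1\Bigr|\le N^{-1/4}\Bigr\},\qquad
 U=\frac1N\sum_j\psi(\sigma_j).
\label{eq:prod}
\end{equation}

Let $\lambda\in\R$, and let $\zeta$ be a positive step function on $[0,1]$,
\emph{not necessarily monotone}. Start from
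$\Phi(1,z)=\sup_{\sigma\in S}[\sigma z+\psi(\sigma)-\lambda\sigma^2/2]$. On
each interval $[q,q')$ where $\zeta$ is constant put
\[
 \Phi(q,z)=\frac1\zeta\ln\E\exp\Bigl[\zeta\,
 \Phi\bigl(q',z+\sqrt{\xi'(q')-\xi'(q)}\;g\bigr)\Bigr],\qquad
 g\sim\mathcal N(0,1).
\]
The value $+\infty$ is allowed. Define
\begin{gather}
 \cP(\zeta,\lambda)=\Phi(0,0)+\frac\lambda2
 -\frac12\int_0^1q\,\xi''(q)\zeta(q)\,dq,\\
 E_y=\inf_{\zeta\ge y,\ \lambda}\cP(\zeta,\lambda),\qquad
 E_{\rm th}=\inf_{y>0}E_y,\qquad I(E)=\sup_{y>0}\ y\,(E-E_y).
\end{gather}

\head{Theorem 2.} \emph{For the models (\ref{eq:prod}), let $k_N/N\to\infty$
and $k_N/N^2\to0$. For every $E\in\R$,}
\begin{equation}
 \lim_{N\to\infty}\frac1N\ln\,\sup\,\Prob\bigl(\cH(x)\ge E\bigr)=-I(E).
\label{eq:main}
\end{equation}
\emph{The supremum is over algorithms with $k_N$ measurements, and the
probability is over the couplings and the private randomness. For
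$E>E_{\rm th}$ we have $I(E)\ge(E-E_{\rm th})^2/(2\xi(1))$. Every
$E<E_{\rm th}$ is reached with probability tending to one by an algorithm that
evaluates a bounded number of gradients.}
\medskip

For Ising spins $E_{\rm th}$ is the value called ALG in Refs.~\cite{AMS,HS}.
Theorem 2 needs neither a stable algorithm, nor an even mixture, nor the
existence of a minimizer.

The proof uses the martingale form of $\cP$. A \emph{control} consists of a
filtered probability space, a scalar noise $Z$ (take $N=1$ in the definition),
and a square integrable $S$-valued variable $\sigma$. Put
\[
 m_q=\E[\sigma|\mathcal F_q],\qquad e=\E[\sigma Z_1+\psi(\sigma)],\qquad
 \nu=\int_0^1\xi''(q)(\E m_q^2-q)\,dq .
\]
Then
\begin{equation}
 \cP(\zeta,\lambda)=\sup_{\rm controls}\Bigl\{e-\frac\lambda2(\E\sigma^2-1)
 +\frac12\int_0^1\xi''\zeta\,(\E m_q^2-q)\,dq\Bigr\}.
\label{eq:ctrl}
\end{equation}
We recall the argument \cite{AC,Mou}, which does not use monotonicity. For
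compact $S$ the functions $\Phi(q,\cdot)$ are Lipschitz. The Bou\'e--Dupuis
formula \cite{BD}, applied on each interval, gives
\[
 \Phi(0,0)=\sup_\alpha\E\Bigl[\Phi\Bigl(1,Z_1+\int\xi''\zeta\alpha\Bigr)
 -\frac12\int\xi''\zeta\alpha^2\Bigr],
\]
over adapted square integrable $\alpha$. Write $\Phi(1,\cdot)$ as a supremum
over $\sigma$. For given $\sigma$ the best $\alpha$ is $m$, which gives
(\ref{eq:ctrl}). For $S=\R$ both sides are increasing limits of their values
for bounded intervals.

Two bounds follow from (\ref{eq:ctrl}). A control with $\E\sigma^2=1$ and
$\sigma$ known at time zero gives $E_y\ge\E\psi(\sigma)+y\xi(1)/2$. Since
$\E m_q^2\le\E\sigma^2$, we also have
$\cP(\zeta+y,\lambda+y\xi'(1))\le\cP(\zeta,\lambda)+y\xi(1)/2$. Therefore
$E_y\le E_{\rm th}+y\xi(1)/2$. Also $\cP$ is finite for large $\lambda$. Hence
$I$ is finite and convex, and so continuous. It vanishes for $E\le E_{\rm th}$
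and obeys the quadratic bound of the theorem.

\emph{Upper bound in (\ref{eq:main}).} Fix $\zeta\ge y$ and $\lambda$. The
integrand in (\ref{eq:foll}) is nonnegative, so we may replace $y^2$ by
$y\zeta(q)$. Validity gives $\E|m_q-v(q)|^2\le\E|m_q|^2-q+2\eta$. Each
coordinate of $(\sqrt NZ,\sqrt Nx)$ is a control. Averaging (\ref{eq:ctrl})
over the coordinates, we find
\[
 \Gamma_N(y,n,\eta)\le y\,\cP(\zeta,\lambda)+y\eta\int\xi''\zeta+o(1).
\]
Use (\ref{eq:A}), and let first $N\to\infty$, then $n\to\infty$ and $\eta\to0$.
This gives $\limsup\Lambda_N(y,k_N)\le yE_y$. Markov's inequality now gives the
upper bound.

\emph{Lower bound: choice of a control.} We claim that there is a sequence of
controls along which
\begin{equation}
 \E\sigma^2\to1,\qquad \sup_q\,(q-\E m_q^2)_+\to0,\qquad
 (e,\nu)\to(e_*,\nu_*),
\label{eq:seq}
\end{equation}
and for which
\begin{equation}
 y(E-e_*)-y^2\nu_*/2\le I(E)\qquad\text{for all }y>0.
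\label{eq:dual}
\end{equation}
Consider
\[
 \mathcal L=y(E-e)+\frac{\tilde\lambda}2(\E\sigma^2-1)
 -\frac12\int\xi''\tilde\zeta\,(\E m_q^2-q)\,dq .
\]
Fix integers $M\ge1$ and $M'>M^2$. Let $1/M\le y\le M$ and
$|\tilde\lambda|\le M'$. Let $\tilde\zeta$ be constant on each of $M'$ equal
cells of $[0,1]$, with $y^2\le\tilde\zeta\le M'$. These multipliers form a
compact convex set, and $\mathcal L$ is linear in them. The control enters
$\mathcal L$ affinely through finitely many numbers. Their range is convex,
because one can choose between two controls by a coin tossed at time zero. By
(\ref{eq:ctrl}),
\[
 \inf_{\rm controls}\mathcal L
 =y\bigl(E-\cP(\tilde\zeta/y,\tilde\lambda/y)\bigr)\le I(E).
\]
The minimax theorem gives a control with $\max\mathcal L\le I(E)+1/M'$. This
means that, for all $y\in[1/M,M]$,
\[
 y(E-e)-\frac{y^2\nu}2+\frac{M'}2|\E\sigma^2-1|+\frac{M'-y^2}2
 \sum_{\rm cells}\Bigl(\int_{\rm cell}\xi''(q-\E m_q^2)\,dq\Bigr)_+
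 \le I(E)+\frac1{M'} .
\]
Now $|e|+|\nu|$ is at most a constant times $1+\E\sigma^2$. So
$|\E\sigma^2-1|$ and the sum over cells tend to zero as $M'\to\infty$. Since
$\E m_q^2$ is nondecreasing and $\xi''>0$ on $(0,1]$, this forces
$\sup_q(q-\E m_q^2)_+\to0$. A diagonal subsequence with $M\to\infty$ proves the
claim.

By (\ref{eq:seq}), $\nu_*\ge0$. If $E\le e_*$ put $b=0$. Otherwise
(\ref{eq:dual}) forces $\nu_*>0$, and we put $b=(E-e_*)/\nu_*$. In both cases
\begin{equation}
 e_*+b\nu_*\ge E,\qquad b^2\nu_*/2\le I(E).
\label{eq:b}
\end{equation}

\emph{Lower bound: the algorithm.} In this part the constants in $O(\cdot)$ may
depend on $\xi,S,\psi,b$. Fix a small $\kappa>0$ and a control for which the
errors in (\ref{eq:seq}) are at most $\kappa^3$. Add an independent random sign
$\omega$ to $\mathcal F_0$ and put
\[
 \sigma'=\sqrt{1-\kappa}\ \frac{m_{1-\kappa}}{\|m_{1-\kappa}\|_{L^2}}
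 +\sqrt\kappa\,\omega,\qquad m'_q=\E[\sigma'|\mathcal F_q].
\]
Then $\|\sigma'-\sigma\|_{L^2}=O(\sqrt\kappa)$. For $q\ge1-\kappa$ we have
$\E m_q'^2=1$. For $q\le1-\kappa$ we have
$\E m_q'^2\ge q+\kappa(1-q)-2\kappa^3\ge q+\kappa^2/2$.

Take $n\ge2/\kappa^2$ and $\mu_i=m'_{q_{i-1}}$, so that $\E\mu_i^2\ge q_i$.
Apply Lemma 2 in $L^2$ to $\sigma'$ and the $\mu_i$, with independent standard
Gaussians $z_i$. It yields variables $w_i$ with orthogonal increments and
$w_n=\sigma'$. By the monotonicity of $\E m_q'^2$,
\[
 \sum_i\tau_i^2\,\E(\mu_i-w_i)^2=\sum_i\tau_i^2(\E\mu_i^2-q_i)
 =\nu_*+O(\sqrt\kappa).
\]
We also need an $S$-valued $\sigma''$ with $\E\sigma''^2=1$ and
$\|\sigma''-\sigma\|_{L^2}=O(\sqrt\kappa)$. For Ising spins take $\sigma$
itself, and for $S=\R$ rescale it. For soft spins replace $\sigma$, with
probability $O(\kappa^3)$, by a point of $S$ of least or of greatest modulus.

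Let $\Delta_i=Z_{q_i}-Z_{q_{i-1}}$. In the list
\[
 (\mu_1,w_1),\ \Delta_1,\ \dots,\ (\mu_n,w_n),\ \Delta_n,\ \sigma''
\]
each $\Delta_i$ is independent of the entries before it. The player builds such
a list separately at each site $j$. She draws the pairs and $\sigma''$ from
their conditional laws given the earlier entries. For the increments she uses
\[
 \Delta_{i,j}=\sqrt N\,G_{i,j}-b\,\tau_i^2(\mu_{i,j}-w_{i,j}).
\]
She obtains $e_i$ by Gram--Schmidt from the vector $(w_{i,j}-w_{i-1,j})_j$. She
outputs $x=(\sigma''_j/\sqrt N)_j$, normalized if $S=\R$. If this point is not
in $\Sigma_N$, she outputs any point that is.

Let $Q$ be the law under which the $\Delta_{i,j}$, instead of the
$\sqrt NG_{i,j}$, are the independent centered Gaussians. Under $Q$ the sites
carry independent copies of the list. By the law of large numbers, and
Chebyshev's inequality for the norm when $S$ is compact, the following hold
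with $Q$-probability tending to one. The proposed point lies in $\Sigma_N$, the
play is valid with $\eta=O(\sqrt\kappa)$, and
\begin{gather*}
 \Pi=\E[\sigma''Z_1+\psi(\sigma'')]
 +b\sum_i\tau_i^2\,\E(\mu_i-w_i)(\sigma''-w_i)+o(1)
 =e_*+b\nu_*+O(\sqrt\kappa),\\
 \frac1N\ln\frac{dQ}{d\Prob}=\frac{b^2}2\sum_i\tau_i^2\,\E(\mu_i-w_i)^2+o(1)
 =\frac{b^2\nu_*}2+O(\sqrt\kappa).
\end{gather*}
By (\ref{eq:b}), the play is valid and has $\Pi\ge E-O(\sqrt\kappa)$ with
probability at least $\exp[-N(I(E)+O(\sqrt\kappa))]$.

Now apply Lemma 1. The event $B\ge0$ is independent of the play and has
probability $1/2$. The event $L'>t$ is negligible for a large constant $t$.
Hence $\cH(x)\ge E-O(\sqrt\kappa)$ with probability at least
$\exp[-N(I(E)+O(\sqrt\kappa))]$, and only $nN\le k_N$ measurements are used. We
apply this at a level slightly above $E$ and use the continuity of $I$. This
proves (\ref{eq:main}).

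At $E=E_{\rm th}$ we have $I(E)=0$, so $b=0$ and $Q=\Prob$. Since $B\to0$ in
probability, the same construction proves the last statement of Theorem 2.
\done

We can now compare with the geometrical argument of Ref.~\cite{CS}. For $S=\R$
and $\psi=0$ the recursion for $\Phi$ is Gaussian. With
$F(q)=\lambda-\int_q^1\xi''\zeta$ it gives, when $F>0$,
\[
 \cP=\frac12\int_0^1\Bigl(F+\frac{\xi''}F\Bigr)dq
 =\int_0^1\sqrt{\xi''}\,dq+\frac12\int_0^1\frac{(F-\sqrt{\xi''})^2}F\,dq .
\]
The constraint $\zeta\ge y$ says that $F-y\xi'$ is nondecreasing. So the last
integral can be made arbitrarily small exactly when $\sqrt{\xi''}-y\xi'$ is
nondecreasing. For $\xi=q^p/2$ with $p\ge3$ this means
$y\le y_{\rm c}=(p-2)/\sqrt{2p(p-1)}$. Thus
$E_{\rm th}=\sqrt{2(p-1)/p}=-E_{\rm c}$, and $I$ leaves zero with slope
$y_{\rm c}$. The slope of the complexity at $E_{\rm c}$ is $2y_{\rm c}$.
Counting states therefore locates this threshold correctly, but near it the
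count gives twice the optimal exponent.

In a field, $E_{\rm th}(h)$ acts as a thermodynamic potential for the reachable
states. Suppose that an algorithm with $o(N^2)$ measurements reaches
$E_{\rm th}(h)-o(1)$ with probability tending to one. By Theorem 2 the same
output has energy at most $E_{\rm th}(h')+o(1)$ in any other fixed field $h'$.
Its magnetization therefore tends to $dE_{\rm th}/dh$ wherever this derivative
exists. This is a statement about optimal algorithms at zero temperature. It
does not settle the question of Ref.~\cite{CS} about Langevin dynamics in a
field.

The order $N^2$ in Theorem 1 cannot be improved. Take $\xi=q^2$ and $U=0$, and
for a small $\kappa$ let $\Sigma_N$ consist of $\lfloor e^{\kappa^2N/8}\rfloor$
unit vectors whose mutual overlaps have modulus at most $\kappa$. With $N^2$
measurements one finds the maximum, whose mean is at least $c\kappa$ by
Sudakov's inequality. In the game, take $\eta\le\kappa/2$ and
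$q_i\in[4\kappa,5\kappa]$. Any valid output has
$\ip{x}{v_i}^2\ge3\kappa|v_i|^2$, so at most $1/(2\kappa)$ outputs remain once
$v_i$ is chosen. In (\ref{eq:foll}) the noise after time $q_i$ then contributes
$o(1)$, and the noise before it at most $2\kappa^{3/2}$. By (\ref{eq:A}), with
$y=n^{-1/6}$ and $n\to\infty$, we get
$\limsup\mathcal E_N(k)\le2\kappa^{3/2}$ whenever $k=o(N^2)$.

We end with two remarks on scope. First, the upper bound in (\ref{eq:main})
passes to typical samples by Markov's inequality. On such a sample, independent
restarts of a given algorithm with $o(N^2)$ measurements need at least
$e^{NI(E)-o(N)}$ trials to reach $E$. This applies in particular to simulated
annealing of Ising spins for $o(N)$ sweeps, with any schedule. Above
$E_{\rm th}$ the matching lower bound is proved only on average over the
couplings, and it must fail for typical samples once $E$ lies beyond the ground
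state. Second, nothing here limits algorithms that make $N^2$ or more
measurements, such as those that read all the couplings.

\end{document}
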